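# Estimation at the Speed of Light Through Self-Synchronizing Sensor Networks with Power-Law Path Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

At time $t$, a sensor can have learned only the measurements taken within the distance that light travels in time $t$. We ask how close the two-step consensus estimator of Scutari, Barbarossa and Pescosolido comes to the best estimator with this limitation. We consider infinite, macroscopically homogeneous networks in $\mathbb R^d$ with noiseless links. The gains are comparable to $(\text{distance})^{-\eta/2}$, $2d<\eta<2d+2$, the consensus weights are comparable to a constant, and the delays satisfy a regularity condition. In this class, the causal variance bound can be attained asymptotically, constant included, if and only if $d\le2$. On the line, reciprocal channels with bounded time offsets attain it exactly when $\eta=3$, even if the nodes are irregularly placed. In the plane, bounded offsets never attain it, but suitably slowed links on the square lattice do, for $\eta$ slightly above $9/2$. On $\mathbb Z^d$, with pure power-law gains, $\eta>2d$ and no offsets, the variance is within a constant factor of the bound if and only if $2d+1/2<\eta<2d+2$.

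## 1. Introduction and Motivations

In the sensor network of Scutari, Barbarossa and Pescosolido [1], geometry enters twice: the amplitude of a link decays as a power of its length, and its delay grows in proportion to that length. The delays bias the common value of the state derivatives. The remedy in [1] is to run the system a second time with unit inputs and divide the two results. That analysis concerns the final value in a finite network. In a large network, a decision may be needed before signals have crossed it. The proper benchmark is then a fusion center, located at the deciding node, that receives every measurement at the speed of light.

Forwarding all measurements separately achieves this benchmark, and consensus propagation averages exactly on trees by using a separate message for each link [2]. Among linear schemes that broadcast one scalar, the closest results known to us are due to Berthier, Bach and Gaillard [3] and Berthier and Li [4]. Their Jacobi iteration is a second-order recursion with time-varying coefficients of both signs. On a lattice, it averages uniformly over a linearly growing ellipsoid [4]. If a round lasts as long as light takes to cross the longest link, that ellipsoid fills at most a fraction $d^{-d/2}$ of the causal ball, by the arithmetic-geometric mean inequality. The sharp constant in [4] is proved only under translation invariance.

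The system of [1] is first-order and time-invariant, with positive gains, and each node hears only a superposition dominated by its nearest neighbors. We show that its delayed echoes can nevertheless give every sensor in the causal ball asymptotically its optimal weight. The contributions are:

i) a limit theorem for the variance, covering irregular deployments, unequal sensors and a class of nonreciprocal channels;

ii) the determination of the dimensions in which such networks can attain the causal bound;

iii) necessary conditions for arbitrary translation-invariant gains on a lattice without offsets.

The analysis represents the weights through a Lévy walk [5]. The limit law (5) below is known: it is the law of the mean of a Pitman–Yor process with parameters $(\alpha,\alpha)$ [6, 7]. Its uniformity for $d=1$, $\alpha=1/2$ is Lévy's law for the occupation time of the Brownian bridge [8]. Uniform laws for walks with finitely many steps are studied in [9]. We borrow the separation of one long jump from strong renewal theory [10, 11], which treats i.i.d. steps. We also use Nash's method [12] and the compactness argument of nonlocal homogenization [13]. The new ingredients are a fixed-time $\ell^2$ renewal theorem without translation invariance, its threshold $\alpha=1/4$, and a planar velocity distribution that produces the uniform law above that threshold.

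## 2. Causal Estimation Through Self-Synchronization

### 2.1. The Two-Step Estimator

The nodes form a discrete subset of $\mathbb R^d$ containing the origin $o$. We put $d_{ij}=|i-j|$ and take the speed of light to be one. As in [1],

$$\dot x_i(t)=g_i+\frac K{c_i}\sum_{j\ne i}a_{ij}\big(x_j(t-\tau_{ij})-x_i(t)\big),\qquad \tau_{ij}=d_{ij}+T_{ij},\tag{1}$$

with $K>0$ and offsets $T_{ij}\ge0$. The system starts from rest: $x_i(t)=0$ for $t\le0$. The inputs $g_i$ are independent Gaussian variables with unknown mean $\xi$ and variances $1/c_i$.

By linearity, $\dot x_o(t)=\sum_ju_j(t)g_j$. The weights are nonnegative and vanish for $|j|>t$ (Appendix A). Unit inputs produce $U(t)=\sum_ju_j(t)$, so the two-step estimate at time $t$ is

$$\hat\xi(t)=\sum_ju_j(t)g_j\Big/U(t).$$

### 2.2. Causal Efficiency

Every unbiased estimator based on $\{g_j:|j|\le t\}$ has variance at least $1/\sum_{|j|\le t}c_j$.

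**Definition 1.** The *causal efficiency* is the ratio of this bound to the variance of $\hat\xi(t)$:

$$\mathcal E(t)=\frac{U(t)^2}{\big(\sum_{|j|\le t}c_j\big)\big(\sum_ju_j(t)^2/c_j\big)}\le1.\tag{2}$$

The network is *order-optimal* if $\liminf_{t\to\infty}\mathcal E(t)>0$, and *fully efficient* if $\mathcal E(t)\to1$.

## 3. Necessary and Sufficient Conditions for Efficiency

Let $\mathbb B$ be the closed unit ball and put $\alpha=\eta/2-d$. The symbol $\asymp$ denotes two-sided bounds with uniform positive constants. We use the following conditions.

**a1)** Distances between nodes are bounded below, and every ball of some fixed radius contains a node. We have $0<\alpha<1$, $c_i\asymp1$ and $a_{ij}\asymp d_{ij}^{-d-\alpha}$. The Laplacian has a left null vector $\gamma_i\asymp1$, that is, $\sum_i\gamma_ia_{ij}=\gamma_j\sum_ia_{ji}$.

**a2)** For each node and each $t\ge1$, the incoming and outgoing links with delay in $[t,t+1]$ have total gain at most $Ct^{-1-\alpha}$.

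**a3)** The network is macroscopically homogeneous. For $b=c,\ \gamma c,\ \gamma^2c$, the measures $R^{-d}\sum_ib_i\delta_{i/R}$ converge vaguely as $R\to\infty$ to constant multiples $\langle b\rangle\,dx$ of Lebesgue measure. Also, vaguely on $\mathbb R^d\times(0,\infty)\times\mathbb B$,

$$R^{\alpha-d}\sum_{i\ne j}\gamma_ia_{ij}\,\delta_{(i/R,\ \tau_{ij}/R,\ (j-i)/\tau_{ij})}\to A\,dx\,\frac{d\tau}{\tau^{1+\alpha}}\,\nu(dv),\tag{3}$$

where $A>0$ and $\nu$ is a probability measure.

We write $V$ for a random vector with law $\nu$; it is the velocity of a long link. If a1 holds and the offsets are bounded, a2 is automatic and $|V|=1$. Finally, put

$$\rho=\frac{\langle\gamma c\rangle^2}{\langle c\rangle\langle\gamma^2c\rangle}\le1.\tag{4}$$

For balanced networks, including reciprocal ones, we take $\gamma_i=1$, so that $\rho=1$.

**Theorem 1.** *Assume a1–a3.*

1. *The measures $\sum_ju_j(t)\delta_{j/t}/U(t)$ converge weakly to the law of a vector $W\in\mathbb B$. This law has a density $f$ and is determined by*
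$$\mathbb E(1+k\cdot W)^{-\alpha}\ \mathbb E(1+k\cdot V)^{\alpha}=1,\qquad|k|<1.\tag{5}$$
2. *If $\alpha>1/4$ and $\tau_{ij}\le Cd_{ij}$, then*
$$\mathcal E(t)\to\frac{\rho}{|\mathbb B|\int f^2}>0.\tag{6}$$
3. *If $\alpha\le1/4$ and $|V|=1$, then $\mathcal E(t)\to0$. If $\alpha<1/4$, then $\liminf\mathcal E(t)=0$ for every $\nu$.*

The main result identifies when nothing is lost.

**Theorem 2.** *A fully efficient network satisfying a1–a3 exists if and only if $d\le2$. More precisely:*

1. *A network satisfying a1–a3 with bounded offsets is fully efficient if and only if $d=1$, $\eta=3$, $\rho=1$ and $V=\pm1$ with equal probabilities. The last two conditions hold for reciprocal gains.*
2. *There is $\varepsilon_0>0$ with the following property. Let $9/2<\eta<9/2+\varepsilon_0$, and consider $\mathbb Z^2$ with $c_i=1$ and $a_{ij}=d_{ij}^{-\eta/2}$. There are offsets, depending only on $j-i$, for which a1–a3 hold and the network is fully efficient for every $K$.*
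3. *For $d\ge3$, no network satisfying a1–a3 is fully efficient.*

Without offsets, abandoning the power law on a lattice does not add any dimension.

**Theorem 3.** *On $\mathbb Z^d$, let $c_i=1$, $T_{ij}=0$ and $a_{ij}=a(j-i)$, where $a$ is any nonnegative summable function.*

1. *If $\sum_za(z)|z|<\infty$, then $\mathcal E(t)\to0$.*
2. *If the network is fully efficient, then $d=1$ and $r\mapsto\sum_{|z|>r}a(z)$ is regularly varying with index $-1/2$.*

**Corollary 1.** *In the setting of Theorem 3, let $a(z)=|z|^{-\eta/2}$ with $\eta>2d$. The network is order-optimal if and only if $2d+1/2<\eta<2d+2$.*

The proofs are in the appendices.

**Remark 1: Role of the delay bias.** The sum $K\sum_ja_{ij}\tau_{ij}$ is the bias term in the consensus formula of [1]. In Theorem 3, order-optimality requires this term to be infinite. Under a1–a3 the output of the unit-input run decays as $t^{\alpha-1}$. The ratio of the two runs cancels this decay without knowledge of $\alpha$, $K$ or the geometry.

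**Remark 2: Why dimension two is the last.** Matching the second moment of the uniform law requires $\alpha\le1/(d+1)$. For $\alpha<1/4$, signals arriving over a single long link dominate the variance. The two constraints leave an interval in the plane. In dimension three they leave one point, which the fourth moment excludes.

**Remark 3: Finite networks.** Under a1, deleting all links longer than $L>t$ removes no path that contributes by time $t$. It changes the diagonal coefficients of (1) by $O(L^{-\alpha})$, and hence each $u_j(t)$ by a factor in $[1,e^{CtL^{-\alpha}}]$. Nodes beyond distance $t+L$ are then irrelevant. The limits above therefore describe finite networks with radio range $L$ when $1\ll t\ll L^\alpha$.

## 4. Examples and Conclusions

**Example 1: An irregular line.** Move each nonzero integer by an arbitrary amount of at most $1/3$, and use the channel model of [1] with $\eta=3$:

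$$a_{ij}=\sqrt{P_j}\,|h_{ij}|\,d_{ij}^{-3/2}.$$

Let the powers $P_j$, the precisions $c_j$ and the fading amplitudes $|h_{ij}|=|h_{ji}|$ be independent i.i.d. families, bounded away from zero and infinity. Let the offsets be bounded. Then a1 holds with $\gamma_i=\sqrt{P_i}$. Condition a3 holds almost surely, with symmetric $\nu$, by the bounded differences inequality and the Borel–Cantelli lemma. Hence, almost surely,

$$\mathcal E(t)\to(\mathbb E\sqrt P)^2/\mathbb EP.$$

Equal powers give full efficiency. Equally likely powers $1$ and $4$ give $9/10$.

**Example 2: Extra delay improves the estimate.** Take the planar network of Theorem 2.2. With no offsets, its efficiency converges to a number strictly between zero and one. Delaying its links as in Appendix B, with all gains unchanged, raises the limit to one. The benchmark in both cases uses the full speed of light.

In conclusion, path loss and propagation delay can together perform optimal causal averaging on the line and, with added delays, in the plane. The impossibility results concern the two-step ratio and do not exclude other processing of a node's trajectory. Coupling noise and unbounded fading, including Rayleigh fading, are not covered.

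## Appendix A. Proof of Theorem 1

Positive constants $c,C$ may change from line to line.

### A.1. Path Expansion and Smoothing

Choose $\Lambda\ge2\sup_i(K/c_i)\sum_ja_{ij}$. Define a stochastic matrix by $\Pi_{ij}=Ka_{ij}/(\Lambda c_i)$ for $j\ne i$, so that $\Pi_{ii}\ge1/2$, and put $\tau_{ii}=0$. A walker alternates exponential rests of rate $\Lambda$ with jumps according to $\Pi$. A jump from $i$ to $j$ takes time $\tau_{ij}$.

Let $S_n$ be the duration of the first $n$ jumps and $n+1$ rests. For a walker started at $i$, let $p_n(i,j;t)$ be the density of $S_n$ on the event that jump $n$ ends at $j$. Differentiating (1) and iterating the variation of constants formula gives

$$u_j(t)=\Lambda^{-1}\sum_{n\ge0}p_n(o,j;t).\tag{7}$$

The measure $m_i=\gamma_ic_i$ is invariant for $\Pi$. The reversed chain $\Pi^*_{ji}=m_i\Pi_{ij}/m_j$, with delays $\tau^*_{ji}=\tau_{ij}$, satisfies the same bounds as $\Pi$. Thus the kernel estimates below also hold with the two node indices exchanged.

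Throughout, $\ell=(n+1)^{1/\alpha}$. By a2, for $R\ge1$,

$$\sum_j\Pi_{ij}\min(1,\tau_{ij}/R)\le CR^{-\alpha},\qquad\mathbb P(S_n\ge R)\le C(\ell/R)^\alpha.\tag{8}$$

Put $\Pi_\omega(i,j)=\Pi_{ij}e^{-\mathrm i\omega\tau_{ij}}$ and

$$\mathcal D_\omega(\chi)=\sum_{i\ne j}d_{ij}^{-d-\alpha}\,|\chi_i-e^{-\mathrm i\omega\tau_{ij}}\chi_j|^2.$$

An unlabelled norm is that of $\ell^2(m)$.

**Lemma 1.** *There is $\omega_0>0$ such that, for $|\omega|\le\omega_0$ and $q=1,2,\infty$,*

$$\|\chi\|^2-\|\Pi_\omega\chi\|^2\ge c\big(\mathcal D_0(\chi)+|\omega|^\alpha\|\chi\|^2\big),\tag{9}$$

$$\|\Pi_\omega^n(i,\cdot)\|_q\le C\ell^{-d+d/q}e^{-cn|\omega|^\alpha}.\tag{10}$$

*Moreover,*

$$\big\|\sup_tp_n(i,\cdot\,;t)\big\|_q\le C\ell^{-1-d+d/q},\qquad|\partial_tp_n|\le C\ell^{-2-d}\quad(\text{the latter for }n\ge2).\tag{11}$$

*Proof.* The left side of (9) is the $m$-weighted sum over $i$ of the variances of $e^{-\mathrm i\omega\tau_{ij}}\chi_j$ under $j\sim\Pi_{i\cdot}$. Since $\Pi_{ii}\ge1/2$, it is at least $c\mathcal D_\omega(\chi)$. Combining the terms $(i,j)$ and $(j,i)$ gives

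$$\mathcal D_\omega(\chi)\ge c\sum_i|\chi_i|^2\sum_{j\ne i}d_{ij}^{-d-\alpha}\,|1-e^{-\mathrm i\omega(\tau_{ij}+\tau_{ji})}|^2.$$

For a small fixed $\delta_0$ and all large $R$, conditions a1 and a2 give

$$\sum_{j:\ d_{ij}\ge\delta_0R,\ \ \tau_{ij},\tau_{ji}\le R}d_{ij}^{-d-\alpha}\ge(c\delta_0^{-\alpha}-C)R^{-\alpha}\ge R^{-\alpha}.\tag{12}$$

Taking $R=1/|\omega|$ yields $\mathcal D_\omega(\chi)\ge c|\omega|^\alpha\|\chi\|^2$. By (8), $\mathcal D_0(\chi)\le2\mathcal D_\omega(\chi)+C|\omega|^\alpha\|\chi\|^2$. This proves (9).

Let $\mathsf A_R$ denote $m$-weighted averaging on the cubes of a grid of side $R$. For large $R$ each cube contains $\asymp R^d$ nodes, so

$$\|\chi-\mathsf A_R\chi\|^2\le CR^\alpha\mathcal D_0(\chi),\qquad\|\mathsf A_R\chi\|^2\le CR^{-d}\|\chi\|_1^2.\tag{13}$$

Let $z_n=\|\Pi^n(i,\cdot)/m\|^2$. Apply (9) to the reversed chain and optimize $R$ in (13). This gives $z_n-z_{n+1}\ge cz_n^{1+\alpha/d}$, whence $z_n\le C\ell^{-d}$.

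To obtain (10) for $q=2$, use this bound and the entrywise domination $|\Pi_\omega^n|\le\Pi^n$ for half of the steps, and (9) for the other half. Multiplying a row by a column gives $q=\infty$. For $q=1$, apply Cauchy–Schwarz within distance $\ell e^{c'n|\omega|^\alpha}$ of $i$, with $c'$ small, and (8) outside.

Finally, for $n\ge1$,

$$p_n(i,j;t)=\frac1{2\pi}\int e^{\mathrm i\omega t}(1+\mathrm i\omega/\Lambda)^{-n-1}\,\Pi_\omega^n(i,j)\,d\omega.\tag{14}$$

Frequencies $|\omega|>\omega_0$ contribute $O(e^{-cn})$, so (10) implies (11). The case $n=0$ is immediate. ∎

### A.2. Paths with Few Jumps

**Lemma 2.** *For $t\ge\ell$,*

$$\sum_jp_n(i,j;t)\le C\ell^\alpha t^{-1-\alpha}.\tag{15}$$

*If also $\tau_{ij}\le Cd_{ij}$ on all links, then*

$$p_n(i,j;t)\le C\ell^{\alpha-1}t^{-d-\alpha}.\tag{16}$$

*Proof.* We may take $n\ge1$. Fix $\epsilon$ with $\alpha\lfloor1/(12\epsilon)\rfloor\ge d+2$, and call a jump *long* if its delay exceeds $\epsilon t$.

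Cut a path with no long jump at its middle jump. One of the two pieces lasts at least $t/3$. Its rests total $t/6$ or more with probability $O(e^{-ct})$, since $n+1\le t^\alpha$. Otherwise it contains $\lfloor1/(12\epsilon)\rfloor$ successive stretches, each accumulating a delay of at least $\epsilon t$. By (8) and the strong Markov property, this has probability $O((\ell/t)^{d+2})$. Bound the other piece by (11), using the reversed chain when necessary. Such paths contribute at most $C\ell t^{-d-2}$ to $p_n(i,j;t)$. Only $O(t^d)$ nodes can be reached, so this is compatible with both claims.

Put $\Phi_n(t)=\sup_i\sum_jp_n(i,j;t)$ and $I_n=\int\Phi_n$. The function $e^{\Lambda t}\Phi_n(t)$ is nondecreasing. Hence the suprema of $\Phi_n$ over consecutive unit intervals sum to at most $CI_n$. Sum over the position of a long jump, condition on the path before it, and use a2:

$$\Phi_n(t)\le C\ell t^{-2}+Ct^{-1-\alpha}\sum_{n'<n}I_{n'},\qquad t\ge\ell.$$

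Also $\Phi_n\le C/\ell$ by (11). Splitting the integral at $M\ell$ gives

$$I_n\le CM+CM^{-\alpha}\max_{n'<n}I_{n'}.$$

For large fixed $M$, induction shows that $I_n$ is bounded. This proves (15).

If $\tau_{ij}\le Cd_{ij}$, each long link has $\Pi_{ij}\le Ct^{-d-\alpha}$. Fix the position of a long jump. Bound the piece with more jumps by (11) with $q=1$, and the other piece by its total mass, which is $O(1)$. This gives $Ct^{-d-\alpha}/\ell$ for each of the $n$ positions, proving (16). ∎

### A.3. Compactness

Let $s$ range over a fixed compact subset of $(0,\infty)$, and set

$$v_R(j,s)=R^{d+1-\alpha}u_j(Rs)/m_j,\qquad\|v\|_{q,R}^q=R^{-d}\sum_jm_j|v_j|^q.$$

Let $v_R^\delta$ retain the terms of (7) with $\delta\le(n+1)/R^\alpha\le1/\delta$.

By (11), the omitted terms with large $n$ contribute $O(\delta^{(d+1)/\alpha-1})$ uniformly in $j$. By (15), those with small $n$ contribute $O(\delta^2)$ in $\|\cdot\|_{1,R}$. In particular $U(t)\le Ct^{\alpha-1}$. Under the hypotheses of part 2, (15) and (16) give

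$$\|p_n(o,\cdot\,;t)\|_2\le C(n+1)^{1-1/(2\alpha)}\,t^{-\alpha-(d+1)/2}.\tag{17}$$

The terms with small $n$ then contribute $O(\delta^{2-1/(2\alpha)})$ in $\|\cdot\|_{2,R}$. This is where $\alpha>1/4$ is used.

For fixed $\delta$, (11) shows that $v_R^\delta$ is bounded and Lipschitz in $s$, uniformly in large $R$. For spatial regularity, put $\chi_{n,\omega}=\Pi_\omega^n(o,\cdot)/m$. Telescoping (9) and using (10) gives

$$\sum_{n+1\ge\delta R^\alpha}\mathcal D_0(\chi_{n,\omega})\le C_\delta R^{-d}e^{-c_\delta|R\omega|^\alpha},\qquad|\omega|\le\omega_0.$$

Insert this in (14), using Minkowski's inequality and then Cauchy–Schwarz in $n$. We obtain $\mathcal D_0(v_R^\delta)\le C_\delta R^{d-\alpha}$. By (13), $\|v_R^\delta-\mathsf A_{\theta R}v_R^\delta\|_{2,R}^2\le C_\delta\theta^\alpha$. Consequently

$$\lim_{\theta\to0}\ \limsup_{R\to\infty}\ \sup_s\|v_R-\mathsf A_{\theta R}v_R\|_{q,R}=0.\tag{18}$$

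This holds for $q=1$ always, and for $q=2$ under the hypotheses of part 2.

### A.4. The Limit

Expansion (7) gives the forward equation

$$\dot u_j(t)=\sum_i\frac{Ka_{ij}}{c_i}u_i(t-\tau_{ij})-\frac K{c_j}\sum_la_{jl}\,u_j(t),\qquad u_j(0)=\mathbf 1_{j=o}.$$

For $|k|<\lambda$, multiply by $e^{-(\lambda t+k\cdot j)/R}$, sum and integrate. The result is

$$\sum_j\psi_R(j)\int_0^\infty u_j(t)e^{-(\lambda t+k\cdot j)/R}\,dt=1,\tag{19}$$

where

$$\psi_R(j)=\frac\lambda R+\frac K{c_j}\sum_la_{jl}\big(1-e^{-(\lambda\tau_{jl}+k\cdot(l-j))/R}\big).$$

By (8), $R^\alpha\psi_R$ is bounded. By a2, delays outside $[\delta R,R/\delta]$ contribute $O(\delta^{1-\alpha}+\delta^\alpha)$ to it. Condition a3 therefore shows that its $m$-average on each fixed macroscopic cube tends to $A'\,\mathbb E(\lambda+k\cdot V)^\alpha$, for a constant $A'>0$.

By (18) with $q=1$, we may replace $R^\alpha\psi_R$ by this limit in (19). The bound $U(t)\le Ct^{\alpha-1}$ controls very small and very large $t/R$. Thus the measures $R^{-d}\sum_jm_jv_R(j,s)\,\delta_{j/R}\,ds$ converge vaguely to a measure $\mathcal U$ on the cone $|x|\le s$, with Laplace transform

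$$\big(A'\,\mathbb E(\lambda+k\cdot V)^\alpha\big)^{-1}.\tag{20}$$

By homogeneity, $\mathcal U$ is the image of $A''s^{\alpha-1}ds\otimes\mathrm{Law}(W)$ under $(s,w)\mapsto(sw,s)$, for some $A''>0$ and some random $W\in\mathbb B$. Computing its transform gives (5), which determines all moments of $W$.

The approximation by the Lipschitz functions $v_R^\delta$ turns this into convergence at the fixed time $s=1$. By (18), the limit is approximated in total variation by its cube averages, so it has a density. This proves part 1, together with $U(R)\sim A''R^{\alpha-1}$.

The cube averages of $v_R(\cdot,1)$ converge to those of $A''f/\langle\gamma c\rangle$. When (18) holds with $q=2$, it follows that $f\in L^2$ and

$$\sum_j\frac{u_j(R)^2}{c_j}\sim R^{2\alpha-2-d}\,\frac{(A'')^2\langle\gamma^2c\rangle}{\langle\gamma c\rangle^2}\int f^2.$$

This proves part 2. If instead $f\notin L^2$, Jensen's inequality on cubes gives $\mathcal E(t)\to0$.

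For part 3, differentiate (20) in $\lambda$. This gives $s\,\mathcal U=\mathcal U*\mathcal M*\mathcal U$, where $\mathcal M$ is a positive multiple of the image of $s^{-\alpha}ds\otimes\nu$ under $(s,v)\mapsto(sv,s)$. Suppose $|V|=1$. Restrict both outer factors to $s\le\delta$ and the middle factor to $1\le s\le2$. We get

$$\mathbb P(|W|\ge1-4\delta)\ge c\,\delta^{2\alpha}.$$

For $f\in L^2$ the left side is $o(\delta^{1/2})$. Hence $f\notin L^2$ when $\alpha\le1/4$.

Finally, the term $n=1$ of (7) gives $u_j(t)\ge c\,a_{oj}$ for $t-\tau_{oj}\in[1,2]$. Apply Cauchy–Schwarz to the $O(R^d)$ nodes in (12):

$$\int_{\delta_0R}^{R+2}\sum_ju_j(t)^2\,dt\ge cR^{-d-2\alpha}.$$

At some $t$ in this interval, $\mathcal E(t)\le CR^{4\alpha-1}$. This completes part 3. ∎

## Appendix B. Proof of Theorem 2

### B.1. Parts 1 and 3

By Cauchy–Schwarz, the $\ell^1$ distance between the weights $u_j/U$ and the optimal weights $c_j\mathbf 1_{|j|\le t}/\sum_{|l|\le t}c_l$ is at most $(1/\mathcal E-1)^{1/2}$. Full efficiency therefore forces $W$ to be uniform on $\mathbb B$. For unit $k$ this means

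$$\mathbb E(k\cdot W)^2=\frac1{d+2},\qquad\mathbb E(k\cdot W)^4=\frac3{(d+2)(d+4)}.\tag{21}$$

Expanding (5) shows that the odd moments of $V$ vanish and

$$\mathbb E(k\cdot V)^2=\frac{1+\alpha}{(1-\alpha)(d+2)}.$$

Sum over an orthonormal basis. Since $|V|\le1$, we get $\alpha\le1/(d+1)$, with equality exactly when $|V|=1$ almost surely. In that case the fourth-order terms of (5), averaged over unit $k$, give

$$\frac{3\alpha(1-\alpha)(2-\alpha)(3-\alpha)}{d(d+2)}+\frac{6\alpha^2(1-\alpha)^2}{d^2}=\frac{3\alpha(1+\alpha)(2+\alpha)(3+\alpha)}{(d+2)(d+4)}.\tag{22}$$

At $\alpha=1/(d+1)$, the left side minus the right side equals

$$\frac{12d(d-1)}{(d+1)^4(d+2)(d+4)}.$$

So $|V|=1$ forces $d=1$ and $\alpha=1/2$, and (6) then forces $\rho=1$. Conversely,

$$\frac12\int_{-1}^1(1+kw)^{-1/2}\,dw=\frac2{\sqrt{1+k}+\sqrt{1-k}},$$

so the conditions of part 1 make $W$ uniform, and (6) gives full efficiency. For reciprocal gains and bounded offsets, exchanging $i$ and $j$ in (3) shows that $\nu$ is symmetric.

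For $d\ge3$, full efficiency would require $\alpha<1/(d+1)\le1/4$. This contradicts Theorem 1.3 and proves part 3.

### B.2. A Velocity Distribution for the Disc

**Lemma 3.** *Let $d=2$, and let $\alpha\ge1/4$ be sufficiently close to $1/4$. There is a rotation-invariant probability density on $\mathbb B$, bounded on $|v|\le1/2$, for which the solution $W$ of (5) is uniform.*

*Proof.* **Step 1: the required moments.** Write $(x)_n$ for the rising factorial and define

$$H(q)={}_2F_1(\alpha,\alpha-1;2;q)=1-\sum_{n\ge1}h_nq^n,\qquad\frac1{H(q)}=\sum_{n\ge0}e_nq^n.$$

Explicitly, $e_0=1$ and

$$b_n=\frac{(\alpha)_n(1+\alpha)_n}{n!\,(n+1)!},\qquad h_n=\frac{\alpha(1-\alpha)\,b_{n-1}}{n(n+1)},\qquad e_n=\sum_{j=1}^nh_je_{n-j}.$$

Put

$$\kappa_n=\frac{e_n}{h_n},\qquad E_n=\sum_{j=0}^n\Big(1-\frac{2j}\alpha\Big)e_j,\qquad w_n=\frac{(2n+1-\alpha)\,n!}{(1-\alpha)_n},\qquad G_n=w_nE_n.$$

Let $y=|k|^2/4=q/(1+q)^2$. For uniform $W$, the quadratic transformation of the hypergeometric function [14, §15.8] gives

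$$\mathbb E(1+k\cdot W)^{-\alpha}={}_2F_1\big(\tfrac\alpha2,\tfrac{\alpha+1}2;2;4y\big)=(1+q)^\alpha H(q).$$

For rotation-invariant $V$,

$$\mathbb E(1+k\cdot V)^\alpha=\sum_{r\ge0}\frac{(-\alpha)_{2r}}{r!^2}\,y^r\,\mathbb E|V|^{2r}.$$

By Lagrange inversion, the coefficient of $y^r$ in $q^n(1+q)^{-\alpha}$ is

$$\frac{(2n-\alpha)\,\Gamma(2r-\alpha)}{(r-n)!\ \Gamma(r+n+1-\alpha)},\qquad r\ge n.$$

Comparing coefficients and summing by parts, we find that (5) is equivalent to

$$\mathbb E|V|^{2r}=\sum_{n=0}^r\frac{E_n(2n+1-\alpha)\,\Gamma(1-\alpha)\,r!^2}{(r-n)!\ \Gamma(r+n+2-\alpha)}=\sum_{n=0}^rG_n\int_0^1Y^r(1-Y)^{-\alpha}J_n(Y)\,dY.\tag{23}$$

Here $J_n(Y)=P_n^{(-\alpha,0)}(2Y-1)$ is a Jacobi polynomial. The last equality follows from Rodrigues' formula, which also shows that the integrals vanish for $n>r$. We must construct a nonnegative density for $Y=|V|^2$ with these moments.

At $\alpha=1/4$ the recursions involve only rational numbers. Rounded to four decimals, they give:

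| $n$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|---|
| $\kappa_n$ | | 1 | 2.8 | 2.52 | 2.0621 | 1.7778 | 1.6195 | 1.5275 | 1.4697 |
| $G_n$ | 0.75 | 1.2604 | 1.0037 | 0.8117 | 0.7074 | 0.6468 | 0.6071 | 0.5782 | 0.5558 |

Write $\Delta^2G_n=G_n-2G_{n+1}+G_{n+2}$. By continuity, for $\alpha$ near $1/4$,

$$\begin{gathered}\kappa_3<\kappa_2,\qquad\kappa_8<1.5,\qquad G_0+\Delta^2G_0>-0.02,\\ \Delta^2G_1,\ \Delta^2G_2>0.06,\qquad\Delta^2G_n>0\quad(3\le n\le6).\end{gathered}\tag{24}$$

**Step 2: $\kappa_n$ is nonincreasing for $n\ge2$.** Let $Z$ be the product of independent $\mathrm{Beta}(\alpha,2-\alpha)$ and $\mathrm{Beta}(1+\alpha,2-\alpha)$ variables. Comparing moments gives

$$H(q)=1-h_1\,\mathbb E\frac q{1-qZ}.$$

Thus $\operatorname{Im}H<0$ in the upper half-plane and on the upper edge of the cut $(1,\infty)$. On $(-\infty,1]$ we have $H\ge H(1)>0$, by Gauss's summation formula. So $H$ has no zeros. At infinity, $|H(q)|\asymp|q|^{1-\alpha}$. Cauchy's formula now gives, for $n\ge1$,

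$$h_n=\int_1^\infty q^{-n}\,\zeta(dq),\qquad e_n=\int_1^\infty\frac{q^{-n}}{N(q)}\,\zeta(dq),$$

where $N(q)=|H(q+\mathrm i0)|^2$ and $\zeta(dq)=-\operatorname{Im}H(q+\mathrm i0)\,dq/(\pi q)$ is positive.

The hypergeometric equation implies

$$q(q-1)N''+(2\alpha q-2)N'=2\alpha(1-\alpha)N+2q(q-1)|H'|^2>0.$$

Hence $N$ has no local maximum, and its nonempty sublevel sets are bounded intervals.

Suppose the claim fails. Since $\kappa_3<\kappa_2$, there are $i<j<l$ and $\kappa$ with $\kappa_j<\kappa<\min(\kappa_i,\kappa_l)$. The function $1/N-\kappa$ is positive exactly on an interval $(q_1,q_2)$. Choose $A_1,A_2>0$ so that $q^{-j}-A_1q^{-i}-A_2q^{-l}$ vanishes at $q_1$ and $q_2$. This trinomial is positive between these points and negative outside. Integrating the product of the two functions against $\zeta$ gives

$$h_j(\kappa_j-\kappa)-A_1h_i(\kappa_i-\kappa)-A_2h_l(\kappa_l-\kappa)\ge0.$$

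All three terms are negative, a contradiction.

**Step 3: $\Delta^2G_n>0$ for all $n\ge1$.** The identity $b_{n-1}-b_n=(1+2n/\alpha)h_n$ gives

$$\sum_nE_nq^n=H(q)^{-2}\sum_nb_nq^n.$$

It follows that $E_n\to0$ and that $E_n\ge(1+2h_1)b_n\ge\frac{19}{16}b_n$ for $n\ge1$. With $\beta_j=(2j/\alpha-1)e_j$, Step 2 gives $E_n=\sum_{j>n}\beta_j=O(n^{2\alpha-2})$. Thus $G_n=O(n^{3\alpha-1})\to0$.

By (24), only $n\ge7$ remains. We use

$$\Delta^2G_n=E_{n+1}\Delta^2w_n+w_n\beta_{n+1}-w_{n+2}\beta_{n+2}.\tag{25}$$

Direct calculation gives

$$\Delta^2w_n=\frac{\alpha\,w_{n+2}}{(n+2)(2n+5-\alpha)}\Big[4-(1-\alpha)\frac{2n+1-\alpha}{n+1}\Big]\ge\frac{5}{16}\,\frac{w_{n+2}}{(n+2)(n+3)}.$$

Since $\kappa_{n+1}\ge\kappa_{n+2}$,

$$\frac{w_n\beta_{n+1}}{w_{n+2}\beta_{n+2}}\ge\frac{(n+3)(n+\frac{1-\alpha}2)}{(n+\frac{5-\alpha}2)(n+1)}\cdot\frac{(n+2-\alpha)(n+1-\frac\alpha2)(n+1-\alpha)}{(n+2-\frac\alpha2)(n+1+\alpha)(n+\alpha)}.$$

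At $\alpha=1/4$, the first fraction equals $1-\frac{5/4}{(n+19/8)(n+1)}$, which is at least $1-\frac5{32(n+2)}$. In the second fraction, the numerator exceeds the denominator by $3n/8+9/16$. The derivative of the product with respect to $\alpha$ is $O(1/n)$, uniformly near $1/4$. So, for $\alpha$ close enough to $1/4$, the product is at least $1-0.16/(n+2)$ for all $n\ge7$.

Finally, $\kappa_{n+2}<1.5$ gives $\beta_{n+2}\le2.25\,b_{n+1}/(n+3)$. Substituting in (25),

$$\Delta^2G_n\ge\Big(\frac{95}{256}-0.36\Big)\frac{w_{n+2}\,b_{n+1}}{(n+2)(n+3)}>0.$$

**Step 4: positivity.** Put $2Y-1=\cos\theta$ and $Q=(1-2z\cos\theta+z^2)^{1/2}$. For $|z|<1$, the Jacobi generating function [14, §18.12] reads

$$\sum_nJ_n(Y)z^n=\Big(\frac1Q\Big)^{1-\alpha}\Big(\frac12+\frac{1-z}{2Q}\Big)^\alpha.\tag{26}$$

The half-plane $\operatorname{Re}>1/2$ is closed under weighted geometric means, because its image under the logarithm is convex. It contains $1/(1-ze^{\pm\mathrm i\theta})$, and hence $1/Q$. It also contains the second base in (26). Indeed, $Q^2/(1-z)^2=1+4(1-Y)z/(1-z)^2$ omits $(-\infty,0]$, since $z/(1-z)^2$ omits $(-\infty,-1/4]$.

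So (26) has real part greater than $1/2$. By Herglotz's theorem, $J_n(Y)=\int\cos n\varphi\ \mu_Y(d\varphi)$ for a probability measure $\mu_Y$ on the circle. Fejér's identity gives

$$\sigma_n(Y):=\sum_{j=0}^n(n+1-j)J_j(Y)=\frac{n+1}2+\frac12\int\frac{\sin^2((n+1)\varphi/2)}{\sin^2(\varphi/2)}\,\mu_Y(d\varphi).$$

Define

$$\varrho(Y)=(1-Y)^{-\alpha}\sum_{n\ge0}\Delta^2G_n\,\sigma_n(Y).$$

All terms with $n\ge1$ are nonnegative, and Step 3 gives $\sum_{n\ge j}(n+1-j)\Delta^2G_n=G_j$. By monotone convergence, $\varrho$ has the moments (23), including total mass one.

With $x=4\cos^2(\varphi/2)$, the first three Fejér integrands are $1$, $x$ and $(x-1)^2$. Dropping the others and using (24),

$$2(1-Y)^\alpha\varrho(Y)\ge G_0+\Delta^2G_0+0.06\min_x\big(x+(x-1)^2\big)>-0.02+0.045>0.$$

For $Y\le1/4$, the function (26) is uniformly bounded near $z=1$. So $\mu_Y$ has a uniformly bounded density near $\varphi=0$, which gives $\sigma_n(Y)\le C(n+1)$. Hence $\varrho$ is bounded on $[0,1/4]$. The required density is $\varrho(|v|^2)/\pi$. ∎

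### B.3. Part 2

Take $\alpha>1/4$ and $\nu$ as in Lemma 3. For $z\in\mathbb Z^2\setminus\{0\}$, draw independent speeds $s_z$ from the law of $|v|$ under the normalized measure $|v|^\alpha\nu(dv)$. Their density is $O(s^{1+\alpha})$ on $(0,1/2]$. Give every link with displacement $z$ the delay

$$\tau_z=\begin{cases}|z|/s_z,&s_z\ge1/\log(3|z|),\\ |z|,&\text{otherwise.}\end{cases}$$

We show that almost every realization works. Condition a1 holds with $\gamma=1$. Every link with delay $\asymp t$ has gain at most

$$Ct^{-2-\alpha}\log^3t.\tag{27}$$

The expected gain with delay in $[t,t+1]$ is at most $Ct^{-1-\alpha}\,\mathbb Es_z^{-1-\alpha}=O(t^{-1-\alpha})$. The substitution $\tau=|z|/s_z$ shows that the expectation of the left side of (3) converges as required, with velocity law $\nu$. By (27), Bernstein's inequality and the Borel–Cantelli lemma, a2 and a3 hold almost surely.

The hypothesis $\tau_{ij}\le Cd_{ij}$ fails, but Appendix A used it only to prove (16). By (27), estimate (16) still holds with an extra factor $\log^3t$. The terms with $\ell\le t^{0.9}$ therefore contribute

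$$O\big(t^{-0.1(2\alpha-1/2)}\log^{3/2}t\big)=o(1)$$

in $\|\cdot\|_{2,R}$, where $t\asymp R$. It remains to prove (16) for $t^{0.9}\le\ell\le t$.

Long links with $|z|\ge\tau_z/2$ are handled as in Lemma 2. For the others, let $\mu=\sum\Pi_{oz}\,\delta_{(z,\tau_z)}$, summed over $\epsilon t<\tau_z\le t$ and $|z|<\tau_z/2$. The bound on the density of $s_z$ shows that $\mathbb E\mu$ has density at most $Ct^{-3-\alpha}$ on $\mathbb Z^2\times\mathbb R$. Apply (27) and Bernstein's inequality again. Almost surely, for all large $t$, every space-time cube of side $\lceil\sqrt t\,\rceil$ has $\mu$-mass at most $Ct^{-3-\alpha}$ times its volume.

By (9), the Fourier multiplier of $\Pi_\omega$ has modulus at most $e^{-c(|k|^\alpha+|\omega|^\alpha)}$ for $k\in[-\pi,\pi]^2$ and $|\omega|\le\omega_0$. So (14) shows that $p_{n-1}$ is $C\ell^{-4}$-Lipschitz in space and time. Comparing it with its averages on these cubes gives

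$$\|\mu*p_{n-1}\|_\infty\le Ct^{-3-\alpha}+Ct^{1/2-\alpha}\ell^{-4}\le Ct^{-2-\alpha}/\ell.$$

Convolutions commute, so paths using such a link contribute at most $n$ times this bound. This proves (16) in the remaining range. Hence (6) holds, with $\rho=1$ and $f$ uniform. ∎

## Appendix C. Proofs of Theorem 3 and Corollary 1

Absorb $K$ into $a$.

**Part 1.** By (7), $u_j(t)$ is the probability that the walker is resting at $j$ at time $t$. If $\sum a(z)|z|<\infty$, the key renewal theorem gives $U(t)\to(1+\sum a(z)|z|)^{-1}>0$. By the strong law, the last node visited, divided by $t$, converges to a constant. So all but $o(1)$ of the weight lies on $o(t^d)$ nodes, and Cauchy–Schwarz gives $\mathcal E(t)\to0$.

**Part 2.** For a unit vector $k$, put

$$\phi(s)=s+\sum_za(z)(1-e^{-s|z|}),\qquad F=1/\phi,\qquad N_r(s)=\sum_za(z)(k\cdot z)^re^{-s|z|}.$$

As in (19), for $|\theta|<s$,

$$\int_0^\infty e^{-st}\sum_ju_j(t)e^{\theta k\cdot j}\,dt=\Big(\phi-\sum_{r\ge1}N_r\frac{\theta^r}{r!}\Big)^{-1}.\tag{28}$$

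In particular, $F$ is the Laplace transform of $U$, and $F(0+)=\infty$.

Assume full efficiency. As in B.1, the rescaled weights converge to the law of a uniform vector $W\in\mathbb B$. Hence, as $s\to0$, the $r$th derivative of (28) at $\theta=0$ equals $(\mathbb E(k\cdot W)^r+o(1))\,|F^{(r)}(s)|$, uniformly in $k$. The cases $r=1,2$ give

$$N_1=o(\phi'),\qquad N_2\sim\frac{|\phi''|+2\phi'^2/\phi}{d+2}.$$

The sum of $N_2$ over an orthonormal basis is $|\phi''|$. Therefore $\phi|\phi''|/\phi'^2\to d$, which says that $(\phi/\phi')'\to d+1$. Since $\phi/\phi'\to0$, we obtain $s\phi'/\phi\to\alpha:=1/(d+1)$. Thus $\phi$ is regularly varying at zero with index $\alpha$.

Both $\phi'$ and $F$ are completely monotone. The monotone density theorem [15] gives

$$|\phi^{(r)}|\sim|(-\alpha)_r|\,s^{-r}\phi,\qquad|F^{(r)}|\sim(\alpha)_r\,s^{-r}/\phi.$$

Since $N_1=o(\phi/s)$ and $|N_3|\le|\phi'''|$, the fourth derivative of (28) is

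$$N_4/\phi^2+6N_2^2/\phi^3+o(s^{-4}/\phi).$$

Here $N_2\sim|\phi''|/d$, and the average of $N_4$ over $k$ is $3|\phi^{(4)}|/(d(d+2))$. Comparison with (21) gives (22) again. Hence $d=1$ and $\alpha=1/2$.

The function $\phi(s)/s-1$ is the Laplace transform of the monotone tail $\sum_{|z|>r}a(z)$. Karamata's Tauberian theorem [15] shows that this tail is regularly varying with index $-1/2$. ∎

**Corollary 1.** Theorem 1 covers $0<\alpha<1$, and Theorem 3.1 covers $\alpha>1$. For $\alpha=1$ we have $N_1=0$ and

$$\phi\asymp s\log(1/s),\qquad\phi'\asymp\log(1/s),\qquad|\phi''|\asymp1/s.$$

By (28), the Laplace transform of $\sum_j|j|^2u_j(t)$ is $|\phi''|/\phi^2=o(F'')$. Order-optimality would imply $\sum_j|j|^2u_j(t)\ge c\,t^2U(t)$ for large $t$, by Cauchy–Schwarz on a ball of radius $\delta t$. The transform of $t^2U(t)$ is $F''$, a contradiction. ∎
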